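# Learning Relationship-Based Access Control Policies with Exact Equivalence Queries on Unpruned Hypotheses: A Short Proof

Claude

*Autonomous unpublished manuscript*

Iyer and Masoumzadeh designed a framework that learns a relationship-based access control (ReBAC) policy from a black-box system as a deterministic finite automaton (DFA). Its membership answers can be wrong, and its learner backtracks when an error is exposed. Their main theorem states that, given their input properties and an exact equivalence oracle, the framework nevertheless returns a correct and minimal DFA. We give a short, self-contained proof, including termination, that never tracks how errors propagate. As in the original proof and worked example, the learner submits the automaton of its observation table without pruning cycles. This reading is necessary: if the cycle pruning also described in the original article precedes every equivalence query, the learner runs forever on a policy with two rules.

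CCS Concepts: • **Security and privacy** → **Access control**

Additional Key Words and Phrases: Relationship-based access control, model learning, erroneous membership queries, formal analysis

## 1 INTRODUCTION

A **relationship-based access control** (**ReBAC**) policy grants access when a user is connected to a resource by a permitted sequence of relationships. Recovering such a policy from a running system is difficult because a granted request does not reveal which sequence was responsible. Iyer and Masoumzadeh [4, 5] address this by placing a *mapper* between the system and a variant of Angluin's L\* learner [1]. The mapper judges a sequence from a single request, so it sometimes errs. When an equivalence oracle exposes an error, the learner deletes part of its observation table and continues.

Their main result is that this process terminates with a correct and minimal **deterministic finite automaton** (**DFA**) [5, Theorems 4 and 5]. The proof introduces a second, error-free mapper and transfers Angluin's theorems to it. It then examines which rows an error could have affected, in order to argue that the two mappers eventually produce the same behavior.

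All of these steps can be avoided. A hypothesis agrees with its observation table *whether or not the entries are true*, and this has three consequences:

- A counterexample inside the table exposes a wrong entry, which can happen only finitely often.
- A counterexample outside the table forces a new row.
- A correct hypothesis certifies its whole table, whose distinct rows then witness minimality.

We prove the theorem for the original mapper and backtracking rule, under the original input properties, and for every choice of requests and counterexamples. Two points in the description of the framework have to be fixed by convention.

- **(C1)** The automaton of the table is submitted as it stands. This is what happens in Example 13 of [5], and what the proofs there assume when they apply Angluin's results. Section 5.4 of [5] also describes a step that prunes cycles before submission.
- **(C2)** Patterns absent from the system graph are denied by default, as stated in the proof of Theorem 1 of [5], and the oracle checks hypotheses against this default.

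The theorem is false if either convention is dropped. Like the original theorem, ours does not cover the randomized oracle of [5, Section 7.3].

The article is organized as follows. We review earlier work and identify the ideas that we borrow (Section 2). We describe the policy model (Section 3), the learner (Section 4), the mapper (Section 5), and the equivalence oracle (Section 6), proving one short statement about each of the three components. We then prove the main theorem (Section 7). Finally, we justify (C1) and (C2) with a three-node instance (Section 8), which the proof itself does not use.

## 2 BACKGROUND AND RELATED WORK

**Policy Learning.** The model and all components of the framework are due to Iyer and Masoumzadeh [5]. So is the observation that each pattern causes at most one backtrack. Our argument for the oracle follows the outline of theirs. We know of no other proof of their main theorem.

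**Model Learning.** Observation tables, our Lemma 1, and the use of the number of rows as a progress measure come from Angluin [1]. Deducing minimality from agreement with the table is the standard Myhill–Nerode argument; van Heerdt et al. [7], for example, use it for pomset recognizers. Mascherbauer and Aichernig [6] verify L\* in Lean for a teacher whose answers all agree with one regular language. They distinguish Angluin's progress argument, which rests on her theorem on the smallest DFA consistent with a table, from a direct argument about the table. Ours is of the direct kind.

**Learning with Wrong Answers.** Angluin et al. [2] study membership oracles that lie on finitely many strings. The idea of charging a restart to a lie exposed by a counterexample appears in their work. Ferreira et al. [3] also restart a learner when observations conflict. Such reductions rely on the full correctness theorem of the underlying learner. They also do not apply directly here, because backtracking can retain a table that was shaped by wrong answers and still contains some.

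Our contribution is to show that the elementary parts of these arguments suffice for the backtracking learner itself. No cited result is used without proof.

## 3 POLICY DFA: REBAC MODEL AND QUERIES

A *system graph* is a finite directed graph on users and resources, with edge labels from a finite set $L$. A *pattern* is a word over $L$. We write $\sigma$ for the empty pattern and a dot for concatenation. Fix a length bound $N$. A pattern *applies* to an access request $\langle u,r\rangle$ if it has length at most $N$ and labels a path from user $u$ to resource $r$.

The **system under learning** (**SUL**) enforces a set $\Phi_I$ of patterns, called *rules*. It permits a request exactly when some rule applies to it. We use two finite sets:

- $P$ is the set of patterns that apply to some request.
- $\eta\subseteq P$ is the set of non-rules that apply to some permitted request.

*Definition 1 (Input Properties [5, Definition 5]).*

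- **(I1)** Each rule applies to some request to which no other rule applies.
- **(I2)** Each pattern in $P\setminus\Phi_I$ applies to some denied request.

Property (I1) gives $\Phi_I\subseteq P$, so $\Phi_I$ is finite. All DFAs have total transition functions, and a *policy DFA* is a DFA $M$ whose language $\mathcal L(M)$ is finite. The *correct value* of a pattern is 1 if it is a rule and 0 otherwise. A *membership query* asks the mapper for this value.

*Definition 2 (Exact Equivalence Oracle [5, Definition 7]).* A *counterexample* to a DFA $M_H$ is a pattern in the symmetric difference of $\mathcal L(M_H)$ and $\Phi_I$. An oracle is *exact* if it returns a counterexample whenever one exists, and returns *equivalent* otherwise.

## 4 LEARNER: TABLES AND HYPOTHESES

### 4.1 Observation Table

*Definition 3 (Observation Table).* A table consists of a finite prefix-closed set $O_S$ and a finite suffix-closed set $O_E$, both containing $\sigma$, and a function
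$$O_\tau:D\to\{0,1\},\qquad D=(O_S\cup O_S.L).O_E .$$
For $s\in O_S\cup O_S.L$, let $\mathrm{row}(s)$ be the function $e\mapsto O_\tau(s.e)$ on $O_E$. Let $Q=\{\mathrm{row}(s):s\in O_S\}$.

The table is *closed* if $\mathrm{row}(s.l)\in Q$ for all $s\in O_S$ and $l\in L$. It is *consistent* if $\mathrm{row}(s)=\mathrm{row}(s')$ implies $\mathrm{row}(s.l)=\mathrm{row}(s'.l)$ for all $s,s'\in O_S$ and $l\in L$.

A closed, consistent table defines a *hypothesis* $M_H$. Its state set is $Q$, its initial state is $q_0=\mathrm{row}(\sigma)$, and its transitions are $\delta(\mathrm{row}(s),l)=\mathrm{row}(s.l)$ for $s\in O_S$. A state $q$ accepts if $q(\sigma)=1$. We extend $\delta$ to patterns as usual.

**Lemma 1 (Agreement with the Table [1]).** *The hypothesis of any closed, consistent table accepts $\phi\in D$ if and only if $O_\tau(\phi)=1$.*

*Proof.* Since $O_S$ is prefix-closed, induction on length gives $\delta(q_0,s)=\mathrm{row}(s)$ for every $s\in O_S\cup O_S.L$.

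Let $q=\mathrm{row}(s)$ with $s\in O_S$, and let $l.e\in O_E$ with $l\in L$. Then $e\in O_E$, and $q(l.e)=O_\tau(s.l.e)=\delta(q,l)(e)$. Iterating gives $q(e)=\delta(q,e)(\sigma)$ for all $q\in Q$ and $e\in O_E$.

Hence $O_\tau(s.e)=\mathrm{row}(s)(e)=\delta(q_0,s.e)(\sigma)$ for all $s\in O_S\cup O_S.L$ and $e\in O_E$. □

### 4.2 Learner Methodology

Algorithm 1 combines Algorithms 1 and 2 of [5]. Whenever a pattern enters $D$, a membership query supplies its entry. Whenever a pattern leaves $D$, its entry is discarded.

**ALGORITHM 1: Learning a Policy DFA**

```
1  O_S ← {σ};  O_E ← {σ}
2  loop
3     while the table is not closed or not consistent do
4        if row(s.l) ∉ Q for some s ∈ O_S, l ∈ L then add s.l to O_S
5        if row(s) = row(s') and O_τ(s.l.e) ≠ O_τ(s'.l.e)
            for some s, s' ∈ O_S, l ∈ L, e ∈ O_E then add l.e to O_E
6     submit M_H;  if the reply is "equivalent" then return M_H
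7     let φ be the pattern returned
8     if φ ∉ D then add φ and all its prefixes to O_S
9     else set O_τ(φ) ← 0 and backtrack
```

We call an addition in Line 4 or 5 a *repair*. In the terminology of [5], Lines 8 and 9 process `L*` and `uncertain` counterexamples, respectively.

To *backtrack*, take the shortest $p\in O_S$ with $\phi\in p.O_E$, or $p=\phi$ if there is none. If $p=\sigma$, rebuild the initial table. Otherwise, delete from $O_S$ every pattern with prefix $p$, and set $O_E=\{\sigma\}$.

Every step leaves a table in the sense of Definition 3. The only other fact about backtracking that our proof uses is that each remaining entry is either retained or obtained from the mapper.

## 5 MAPPER: ANSWERING MEMBERSHIP QUERIES

The mapper [5, Section 6] keeps *records*, each assigning a value to a pattern. Some records are marked *certain*. By (C2), every pattern outside $P$ implicitly starts with the certain record 0.

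The mapper answers a query $\phi$ with its recorded value. If $\phi$ has no record, the mapper first submits to SUL one request to which $\phi$ applies, and proceeds as follows.

- **(M1)** If the request is denied, every pattern that applies to it receives the certain record 0.
- **(M2)** If the request is permitted, $\phi$ receives the record 1. This record is certain exactly when all other patterns that apply to the request have the certain record 0.

The mapper also sees each reply of the oracle before the learner processes it.

- **(M3)** A pattern returned against $M_H$ receives the certain record 0 if $M_H$ accepts it, and the certain record 1 otherwise.

**Lemma 2 (Errors of the Mapper).** *Assume (I1). As long as every pattern returned by the oracle has been a counterexample:*

*(a) every certain record is correct;*

*(b) every wrong answer is a 1 on a pattern of $\eta$ that the oracle has not yet returned.*

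*Proof.* For (a), use induction over the updates. The initial records are correct because $\Phi_I\subseteq P$. In (M1), no rule applies to a denied request. In (M2), some rule applies to the request, and the record is certain only if every candidate other than $\phi$ is excluded. In (M3), $M_H$ is wrong on the returned pattern.

By (a), a wrong answer comes from a record that is not certain. Only (M2) writes such a record, so the answer is a 1 on a pattern of $\eta$. Since (M2) never overwrites a record, a pattern treated by (M3) has a certain record from then on. This proves (b). □

## 6 EQUIVALENCE ORACLE: COMPLETE ACCESS SPACE COVERAGE

Section 7 applies to any exact oracle. Here we verify that the complete-coverage oracle of [5, Section 7.1] is one. It uses SUL's decisions on all requests, and looks in order for:

- **(E1)** a pattern on which $M_H$ contradicts a certain record;
- **(E2)** an accepted pattern that applies to a denied request;
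- **(E3)** a pattern that applies to no denied request, but applies to a permitted request to which no accepted pattern applies.

It returns the first pattern found, or *equivalent* if there is none. By (C2), test (E1) includes checking $\mathcal L(M_H)\subseteq P$. This is an inclusion of regular languages, so it is decidable without any access request.

**Theorem 1 (Exactness of the Oracle).** *Under (I1) and (I2), the oracle given by (E1)–(E3) is exact throughout every run.*

*Proof.* By induction, assume that all earlier replies were right. Certain records are then correct by Lemma 2(a), so (E1) returns only counterexamples. Test (E2) returns an accepted non-rule. Test (E3) returns a rejected pattern, which is a rule by (I2).

Conversely, suppose that a counterexample exists. If $M_H$ accepts a non-rule, that pattern satisfies (E1) when it is outside $P$, and satisfies (E2) by (I2) when it is in $P$. Otherwise, $M_H$ accepts only rules and rejects some rule $\phi$. Then $\phi$ satisfies (E3), using the request provided by (I1). □

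## 7 FORMAL ANALYSIS OF THE LEARNING FRAMEWORK

Let $M_I$ be a minimal DFA for $\Phi_I$, and let $n$ be its number of states. Let $h\le (N+1)|\eta|$ be the number of distinct prefixes of patterns in $\eta$.

### 7.1 Termination

We first bound the number of backtracks, and then the work between them.

**Theorem 2 (Termination).** *Assume (I1) and an exact oracle. Every run of Algorithm 1, with unpruned hypotheses and the mapper of Section 5, terminates after at most $(|\eta|+1)(n+h)$ equivalence queries.*

*Proof.* *Bounding the Backtracks.* The table satisfies the following invariant.

> (∗) Every wrong entry is a 1 on a pattern of $\eta$ that has not yet caused a backtrack.

Entries supplied by the mapper respect (∗) by Lemma 2(b). The only other write occurs in Line 9. There the counterexample $\phi$ lies in $D$, so its entry is wrong by Lemma 1. By (∗), this entry is 1, so writing 0 corrects it and preserves the invariant.

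The same argument shows that each backtrack is caused by a new pattern of $\eta$. The backtracks therefore divide the run into at most $|\eta|+1$ *phases*.

*Bounding a Phase.* If $s\in O_S$ is not a prefix of a pattern in $\eta$, then $\mathrm{row}(s)$ has no wrong entry by (∗). That row is therefore determined by the state that $M_I$ reaches on $s$. Thus $|Q|\le n+h$ at all times.

Within a phase, $O_S$ and $O_E$ only grow and no entry changes, so distinct rows stay distinct. Each repair increases $|Q|$: Line 4 adds a new row, and Line 5 separates two equal rows. A phase therefore contains finitely many repairs.

Now take two consecutive hypotheses in one phase, and let $\phi$ be the counterexample to the first. It enters $D$ after the oracle has returned it, so its entry is correct by Lemma 2(b). By Lemma 1, the second hypothesis is correct on $\phi$, and so differs from the first.

If $|Q|$ had not increased in between, no repair would have occurred. Then $O_E$ and all old rows would be unchanged, and every state would be the row of an old member of $O_S$. The two hypotheses would be identical, a contradiction. Hence a phase contains at most $n+h$ equivalence queries. □

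### 7.2 Correctness and Minimality

Only the final table matters for the remaining claims.

**Theorem 3 (Correctness and Minimality).** *Assume (I1) and an exact oracle. Every run of Algorithm 1, with unpruned hypotheses and the mapper of Section 5, returns a policy DFA with language $\Phi_I$, and no DFA for $\Phi_I$ has fewer states. In particular, this holds under (I1) and (I2) with the oracle of Section 6.*

*Proof.* By Theorem 2, the run returns some $M_H$. Since the oracle is exact, $\mathcal L(M_H)=\Phi_I$, which is finite. By Lemma 1, every entry of the final table is therefore correct.

If $s,s'\in O_S$ have different rows, then for some $e\in O_E$ exactly one of $s.e$ and $s'.e$ is a rule. Any DFA for $\Phi_I$ must reach different states on $s$ and $s'$, and so has at least $|Q|$ states. The last assertion follows from Theorem 1. □

## 8 NECESSITY OF THE TWO CONVENTIONS

One instance shows why both conventions are needed.

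*Example 1 (Doctor and Patient).* Let $L=\{o,t\}$, standing for *owns* and *treats*, and let $N=2$. Take
$$\text{doctor}\xrightarrow{\;t\;}\text{patient}\xrightarrow{\;o\;}\text{record},\qquad \Phi_I=\{o,\ t.o\}.$$
The record is the only resource. Then $P=\Phi_I$, both input properties hold, and $\eta=\emptyset$. In particular, the mapper never errs.

### 8.1 Pruning Cycles

The pruning step of [5, Section 5.4] searches the hypothesis depth-first from $q_0$. It redirects to a dead state each back edge, including each self-loop, whose target can reach an accepting state.

**Proposition 1 (Nontermination with Pruning).** *If every hypothesis is pruned before submission, Algorithm 1 with an exact oracle does not terminate on Example 1.*

*Proof.* We show that the learner cycles through three closed, consistent tables.

| Table | $O_S$ | $O_E$ | Patterns with entry 1 |
|---|---|---|---|
| A | $\sigma,\ o$ | $\sigma$ | $o$ |
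| B | $\sigma,\ o,\ t,\ t.o$ | $\sigma$ | $o,\ t.o$ |
| C | $\sigma,\ o,\ t$ | $\sigma,\ o$ | $o$ |

The first repair produces A. Its hypothesis has a rejecting state $q_0$ and an accepting state $q_1=\delta(q_0,o)$. The other three transitions lead to $q_0$, and all three are pruned. The submitted language is $\{o\}$, so the only counterexample is $t.o$. It lies outside $D$, and Line 8 produces B.

Table B has the same hypothesis, so $t.o$ is returned again. It now lies in $D$. Line 9 overwrites its correct entry with 0 and backtracks with $p=t.o$. The rows of $\sigma$ and $t$ are equal but $O_\tau(o)\ne O_\tau(t.o)$, so the only possible repair produces C.

The hypothesis of C accepts exactly $\{o\}$, with or without pruning. The counterexample is again $t.o\in D$, and backtracking with $p=t$ restores A. □

The failure arises because a pruned hypothesis need not satisfy Lemma 1. The worked example in [5] does not prune: its first hypothesis accepts *assists.owns* through a self-loop at the initial state.

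Pruning was intended to make every submitted hypothesis a policy DFA, and this can be achieved safely. When $\mathcal L(M_H)$ is infinite, the learner can skip the query and process any accepted pattern longer than $N$. Such a pattern is a counterexample, and it already has the certain record 0. The result is a run with an exact oracle, so Theorems 2 and 3 apply unchanged.

### 8.2 Patterns Absent from the Graph

Without pruning, the hypothesis of table A accepts both $o$ and $t.o$. It thus decides both requests correctly, and it agrees with every membership answer given so far. However, it also accepts $t.t.o\notin P$. An oracle that checked only requests and previously queried patterns would approve this incorrect hypothesis. Convention (C2) rules this out.

## 9 CONCLUSION

We proved that the framework of Iyer and Masoumzadeh terminates with a correct and minimal policy DFA, given their input properties, unpruned hypotheses, and an exact equivalence oracle. The proof uses only the agreement between a hypothesis and its table, and the fact that the mapper's errors are one-sided, finite in number, and permanently corrected once exposed. It does not depend on which rows and columns backtracking deletes. The same guarantees therefore hold for any deletion rule that leaves an observation table, including the rule that corrects the exposed entry and deletes nothing.

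## REFERENCES

[1] Dana Angluin. 1987. Learning regular sets from queries and counterexamples. *Information and Computation* 75, 2 (1987), 87–106.

[2] Dana Angluin, Mārtiņš Kriķis, Robert H. Sloan, and György Turán. 1997. Malicious omissions and errors in answers to membership queries. *Machine Learning* 28, 2–3 (1997), 211–255.

[3] Tiago Ferreira, Léo Henry, Raquel Fernandes da Silva, and Alexandra Silva. 2023. Conflict-aware active automata learning. In *Proceedings of GandALF 2023*. arXiv:2308.14781.

[4] Padmavathi Iyer and Amirreza Masoumzadeh. 2020. Active learning of relationship-based access control policies. In *Proceedings of the 25th ACM Symposium on Access Control Models and Technologies*. 155–166.

[5] Padmavathi Iyer and Amirreza Masoumzadeh. 2022. Learning relationship-based access control policies from black-box systems. *ACM Transactions on Privacy and Security* 25, 3, Article 22 (2022), 36 pages.

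[6] Dominik Mascherbauer and Bernhard K. Aichernig. 2026. A verified implementation of the L\*-algorithm in Lean. arXiv:2611.36474.

[7] Gerco van Heerdt, Tobias Kappé, Jurriaan Rot, and Alexandra Silva. 2021. Learning pomset automata. arXiv:2102.07504.
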